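\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\vc}{\boldsymbol c}\newcommand{\vd}{\boldsymbol d}
\newcommand{\ve}{\boldsymbol e}\newcommand{\vr}{\boldsymbol r}
\newcommand{\vu}{\boldsymbol u}\newcommand{\vv}{\boldsymbol v}
\newcommand{\vw}{\boldsymbol w}\newcommand{\vx}{\boldsymbol x}
\newcommand{\vy}{\boldsymbol y}\newcommand{\vz}{\boldsymbol z}
\newcommand{\spK}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\diag}{diag}

\title{The worst-case error of Krylov subspace approximations\\
of the Fr\'echet derivative of a matrix function}
\author{Claude}
\date{Autonomous unpublished manuscript}

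\begin{document}
\maketitle

\begin{abstract}
We study the worst-case error of low-rank Krylov approximations of the
Fr\'echet derivative $L_f(A,E)$. For a Stieltjes function $f$, a rank-one
direction $E$ and a Hermitian positive definite matrix $A$ with condition
number $\kappa$, we replace the error bound of Kandolf, Koskela, Relton and
Schweitzer by one that is attained, for every subspace dimension
$m\ge2\sqrt\kappa+\frac12$. For each individual Stieltjes function, for the
logarithm and for the exponential, we find the asymptotics of the worst-case
error including the leading constant. For non-Hermitian matrices, with
arbitrary analytic $f$, arbitrary poles and directions of any rank, we
determine the worst-case error up to an absolute factor.
\end{abstract}

\section{Introduction}

Matrix functions such as the exponential, the logarithm and fractional powers
appear throughout scientific computing. Their sensitivity is described by the
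Fr\'echet derivative $L_f(A,E)$, the term of first order in $E$ in the
expansion of $f(A+E)$; see~\cite[Chap.~3]{Higham}. It is needed in condition
estimation, network analysis and gradient-based optimization~\cite{KKRS,KO}.

For large $A$ and $E=\vy\vz^H$, Kandolf, Koskela, Relton and
Schweitzer~\cite{KKRS} and, independently, Kressner~\cite{Kressner} proposed
to project the problem onto two Krylov subspaces of dimension $m$. This gives
an approximation $L_m$ of rank at most $m$. If $A$ is Hermitian positive
definite with condition number $\kappa$, $f$ is a Stieltjes function and
$\|\vy\|=\|\vz\|=1$, then by~\cite[Theorem~4]{KKRS}
\begin{equation}\label{eq:old}
\|L_f(A,\vy\vz^H)-L_m\|\le4|f'(\lmin)|\,q^m,\qquad
q=q(\kappa):=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\end{equation}
where $\|\cdot\|$ is the two-norm. Companion bounds in~\cite{KKRS} cover the
exponential, the logarithm and extended Krylov subspaces. For general $A$,
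Kressner~\cite{Kressner} and Crouzeix and Kressner~\cite{CK} bound the error
by the best polynomial approximation of $f'$ on the numerical range. The same
quantity governs the recent analysis of a related method by Kressner and
Oehme~\cite{KO}. For the vector problem $f(A)\vy$, Schweitzer~\cite{Schweitzer}
and Chen and Persson~\cite{CP} compare the Lanczos error with that of the best
vector in the Krylov subspace. To our knowledge, the actual size of the
worst-case error of $L_m$ has not been determined.

The aim of this work is to determine it. Our main result,
Theorem~\ref{thm:main}, shows that for $m\ge2\sqrt\kappa+\frac12$ the smallest
number that can replace $4q^m$ in~\eqref{eq:old} is
\begin{equation}\label{eq:omega}
\omega_m(\kappa):=\min_{\gamma\ge1}\;
\frac{\gamma\sqrt{1-1/\kappa}}
{\sqrt{\gamma-1}\,(q^{1/2-m}+q^{m-1/2})+\sqrt{\gamma-1/\kappa}\,(q^{1/2-m}-q^{m-1/2})}.
\end{equation}
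This is at most $(1+\kappa^{-1/2})q^m$, and it is close to $0.77\,q^m$ when
$\kappa$ is large. An integrated form of the bound is asymptotically attained
for \emph{every} Stieltjes function and for the logarithm. We obtain the
corresponding asymptotic formula for the exponential as well. Without symmetry,
we show that the quantity which governs the error is the best approximation of
the divided differences $f[\,\cdot\,,s]$. It can be smaller than the best
approximation of $f'$ by an unbounded factor.

We proceed as follows. Section~\ref{sec:method} recalls the method.
Section~\ref{sec:hermitian} contains the main result and also compares $L_m$
with the best approximation from the same subspaces. The exponential is treated
in section~\ref{sec:exp}, and non-Hermitian matrices and rational Krylov
subspaces in section~\ref{sec:general}. Section~\ref{sec:conclusions} lists
what remains open. We assume exact arithmetic throughout.

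\section{Krylov approximation of the Fr\'echet derivative}\label{sec:method}

In this section we fix the notation and express the error through shifted
linear systems, following~\cite{KKRS}. We write $\Pi_k$ for the polynomials of
degree at most $k$. Let $f$ be analytic near the numerical range of $A$, let
$\Gamma$ be a contour around that set, and put
\begin{equation}\label{eq:calL}
\mathcal L(B_1,B_2;C):=\frac1{2\pi\ii}\int_\Gamma
f(\zeta)(\zeta I-B_1)^{-1}C(\zeta I-B_2)^{-1}\dd\zeta .
\end{equation}
Then $L_f(A,E)=\mathcal L(A,A;E)$. Given $V$ and $W$ with orthonormal columns,
the projected approximation is
\begin{equation}\label{eq:Lm}
L_m:=V\,\mathcal L(G,H;V^HEW)\,W^H,\qquad G=V^HAV,\quad H=W^HAW .
\end{equation}
Until section~\ref{sec:general}, $A$ is Hermitian, $E=\vy\vz^H$ with unit
vectors $\vy,\vz$, and the columns of $V$ and $W$ span
$\spK_m(A,\vy)=\{p(A)\vy:p\in\Pi_{m-1}\}$ and $\spK_m(A,\vz)$. This
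is~\cite[Algorithm~2]{KKRS}. For $a<b$, the worst-case error is
\[
\varepsilon_m(f;[a,b]):=\sup\|L_f(A,\vy\vz^H)-L_m\|,
\]
taken over Hermitian $A$ of any size with spectrum in $[a,b]$ and over all
unit vectors $\vy,\vz$.

For positive definite $A$ and $\operatorname{Re}t\ge0$, set
\[
\vx(t)=(A+tI)^{-1}\vy,\qquad \vx_m(t)=V(G+tI)^{-1}V^H\vy,\qquad
\ve=\vx-\vx_m,\qquad \hat\vx=\tfrac12(\vx+\vx_m).
\]
Define $\vu,\vu_m,\vd=\vu-\vu_m$ and $\hat\vu$ in the same way from $\vz$, $W$
and $H$, and let
\begin{equation}\label{eq:D}
D(t):=\vx(t)\vu(\bar t)^H-\vx_m(t)\vu_m(\bar t)^H
=\hat\vx(t)\vd(\bar t)^H+\ve(t)\hat\vu(\bar t)^H .
\end{equation}
We use two standard facts; see, e.g.,~\cite{FGS,GM}. If $\theta_j$ are the
eigenvalues of $G$ in increasing order and
$\chi(\lambda)=\prod_j(\theta_j-\lambda)$, then the residuals satisfy
\begin{equation}\label{eq:res}
(A+tI)\ve(t)=\frac{\chi(A)\vy}{\chi(-t)}\;\perp\;\spK_m(A,\vy).
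\end{equation}
Moreover, Gauss quadrature is exact on $\Pi_{2m-1}$, that is,
\begin{equation}\label{eq:gauss}
\vy^Hp(A)\vy=\vy^HVp(G)V^H\vy\qquad\text{for }p\in\Pi_{2m-1}.
\end{equation}

In section~\ref{sec:hermitian} we consider the functions
\begin{equation}\label{eq:class}
f(\lambda)=f(1)+\int_0^\infty\Big(\frac1{\lambda+t}-\frac1{1+t}\Big)\dd\mu(t),
\qquad 0<\int_0^\infty\frac{\dd\mu(t)}{(1+t)^2}<\infty,
\end{equation}
where $\mu$ is a positive measure on $[0,\infty)$. This class contains all
nonzero Stieltjes functions $\int(\lambda+t)^{-1}\dd\mu(t)$, and it contains
$-\log\lambda$, for which $\dd\mu=\dd t$. For such $f$,
\begin{equation}\label{eq:err}
L_f(A,\vy\vz^H)-L_m=-\int_0^\infty D(t)\dd\mu(t),\qquad
f'(\lambda)=-\int_0^\infty\frac{\dd\mu(t)}{(\lambda+t)^2}.
\end{equation}

\section{Worst-case analysis for Hermitian $A$}\label{sec:hermitian}

We first find the largest possible values of $\|\ve(0)\|$ and $\|D(0)\|$ when
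the spectrum of $A$ lies in $[1,\kappa]$, and then integrate over the shifts.

\subsection{A family of extremal polynomials}

Fix $\kappa>1$ and $m\ge1$, and let
\[
\psi=\operatorname{artanh}\kappa^{-1/2},\qquad N=(2m-1)\psi,\qquad
\nu=(2m-1)/\sqrt\kappa .
\]
Then $q=e^{-2\psi}$, $\sinh\psi=(\kappa-1)^{-1/2}$ and $N\ge\nu$.
Definition~\eqref{eq:omega} becomes
\[
\omega:=\omega_m(\kappa)=\min_{\gamma\ge1}\frac{\gamma}{2M(\gamma)},\qquad
M(\gamma):=\cosh\psi\,\big(\sqrt{\gamma-1}\cosh N+\sqrt{\gamma-1/\kappa}\,\sinh N\big).
\]
The quotient has slope $-\infty$ at $\gamma=1$ and tends to infinity with
$\gamma$. Hence it has a minimizer $\gamma_*>1$, and
$M'(\gamma_*)=M(\gamma_*)/\gamma_*$. We also need the continuous function
\begin{equation}\label{eq:c}
c(\kappa):=(1+\kappa^{-1/2})\min_{\gamma\ge1}\frac{\gamma}{S(\gamma)},\qquad
S(\gamma)=\sqrt{\gamma-1}+\sqrt{\gamma-1/\kappa},
\end{equation}
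which tends to $2$ as $\kappa\to1$ and to $4/(3\sqrt3)$ as $\kappa\to\infty$.
Note that $e^{-N}/\cosh\psi=(1+\kappa^{-1/2})q^m$. The elementary inequalities
\[
2\sinh N\le\frac{2M(\gamma)}{S(\gamma)\cosh\psi}\le e^N,\qquad
S(\gamma)\le\sqrt{\gamma-1}+\sqrt\gamma\le\tfrac{3\sqrt3}4\gamma,\qquad
M(2)\ge e^N\cosh\psi
\]
therefore give
\begin{equation}\label{eq:omegabounds}
\frac4{3\sqrt3}\,\frac{e^{-N}}{\cosh\psi}\le c(\kappa)q^m\le\omega_m(\kappa)
\le\min\Big\{(1+\kappa^{-1/2})q^m,\;\frac{c(\kappa)q^m}{1-e^{-2N}}\Big\}.
\end{equation}

The function $M$ comes from classical polynomials of Bernstein--Szeg\H o type;
cf.~\cite[Sec.~2.6]{Szego}. For $\gamma\ge1$ and
$\lambda=1+(\kappa-1)\sin^2\phi$, define
\begin{equation}\label{eq:p}
p_\gamma(\lambda)=\sqrt{\gamma-1}\,\cos\phi\,\cos((2m-1)\phi)
-\sqrt{\gamma\kappa-1}\,\sin\phi\,\sin((2m-1)\phi).
\end{equation}
This is a combination of $\cos2m\phi$ and $\cos(2m-2)\phi$, and so a real
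polynomial of degree $m$ in $\lambda$. For $0\le\phi\le\pi/2$, the number
$\sqrt{\gamma-1}\cos\phi+\ii\sqrt{\gamma\kappa-1}\sin\phi$ has modulus
$\sqrt{\gamma\lambda-1}$ and an argument $\beta(\phi)\in[\phi,\pi/2]$. Thus
$p_\gamma(\lambda)=\sqrt{\gamma\lambda-1}\cos\big((2m-1)\phi+\beta(\phi)\big)$.
Since $\lambda=0$ corresponds to $\phi=\ii\psi$, we obtain
\begin{equation}\label{eq:pprop}
p_\gamma(\lambda)^2\le\gamma\lambda-1\quad\text{on }[1,\kappa],\qquad
p_\gamma(0)=M(\gamma).
\end{equation}

Write $p_*=p_{\gamma_*}$. For this polynomial the phase
$(2m-1)\phi+\beta(\phi)$ increases continuously from $0$ to $m\pi$. It equals
$j\pi$ at points $1=\lambda_0<\dots<\lambda_m=\kappa$, where
$p_*(\lambda_j)=(-1)^j\sqrt{\gamma_*\lambda_j-1}$. Let $\zeta_1<\dots<\zeta_m$
be the zeros of the Chebyshev polynomial $\cos2m\phi$, and set $\zeta_0=1$,
$\zeta_{m+1}=\kappa$. The phase lies between $2m\phi$ and $2m\phi+\pi/2$, so
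$\zeta_j\le\lambda_j\le\zeta_{j+1}$. Consequently,
\begin{equation}\label{eq:interlace}
[\lambda_{j-1},\lambda_j]\subseteq[\zeta_{j-1},\zeta_{j+1}],\qquad j=1,\dots,m .
\end{equation}
The $j$th zero of $p_*$ lies in this interval.

\subsection{A single shift}

The first lemma gives the exact worst-case Euclidean error of the conjugate
gradient method relative to the right-hand side. The use of $m+1$ alternation
points to construct a worst case goes back to Greenbaum~\cite{Greenbaum}, who
treated the relative error in the energy norm. Imaginary shifts are included
for section~\ref{sec:exp}. An omitted argument means $t=0$.

\begin{lemma}\label{lem:cg}
Let $A$ be Hermitian with spectrum in $[1,\kappa]$, and let $\|\vy\|=1$.
\begin{enumerate}
\item[(i)] For real $s$ we have $\|\ve(\ii s)\|\le\omega h(s)$, where
$h(s):=|p_*(0)/p_*(-\ii s)|\le1$.
\item[(ii)] For $A_*=\diag(\lambda_0,\dots,\lambda_m)$ there is a unit vector
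$\vy_*$ such that $\|\ve\|=\omega$. The corresponding Ritz values satisfy
$\theta_j\in[\lambda_{j-1},\lambda_j]$ for $j=1,\dots,m$.
\item[(iii)] With $\delta=1-\|\vx\|^2$ and $k=1+\nu\coth N$,
\[
\|\ve\|^2\le\frac{\delta}{\sinh^2N},\qquad
0\le\hat\vx^H\ve=\frac{\|\vx\|^2-\|\vx_m\|^2}2\le\frac{k\,\delta}{2\sinh^2N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\vr=(A+\ii sI)\ve(\ii s)$ and $\tilde\ve=(A-\ii sI)^{-1}\vr$. For
$p\in\Pi_m$ we can write $p(A)\vy=p(-\ii s)\vy+(A+\ii sI)\vw$ with
$\vw\in\spK_m(A,\vy)$. By~\eqref{eq:res}, $\vr$ is orthogonal to $\vw$ and to
$\vx_m(\ii s)$. Hence
\begin{equation}\label{eq:key}
\tilde\ve^Hp(A)\vy=p(-\ii s)\,\vr^H\vx(\ii s)=p(-\ii s)\,\vr^H\ve(\ii s).
\end{equation}
The real part of $\vr^H\ve(\ii s)$ is $g:=\ve(\ii s)^HA\ve(\ii s)$. The vector
$\tilde\ve$ is the image of $\ve(\ii s)$ under a unitary matrix that commutes
with $A$. The Cauchy--Schwarz inequality and~\eqref{eq:pprop} thus yield
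\[
|p_*(-\ii s)|^2g^2\le\|p_*(A)\ve(\ii s)\|^2\le\gamma_*g-\|\ve(\ii s)\|^2 .
\]
Maximizing $\gamma_*g-|p_*(-\ii s)|^2g^2$ over $g$ gives
$\|\ve(\ii s)\|\le\gamma_*/(2|p_*(-\ii s)|)=\omega h(s)$. We have $h\le1$
because the zeros of $p_*$ are real.

(ii) Put $M_*=M(\gamma_*)$ and $P_j=p_*(\lambda_j)$. Let $\ell_j$ be the value
at $0$ of the $j$th Lagrange polynomial for $\lambda_0,\dots,\lambda_m$. Both
$\ell_j$ and $P_j$ have the sign $(-1)^j$, and $\sum_j\ell_jP_j=M_*$. For all
$\gamma\ge1$,
\[
M(\gamma)=\sum_j\ell_jp_\gamma(\lambda_j)\le\sum_j|\ell_j|\sqrt{\gamma\lambda_j-1},
\]
with equality at $\gamma_*$. The derivatives of both sides therefore agree at
$\gamma_*$, which means that $\sum_j\ell_j\lambda_j/P_j=2M_*/\gamma_*$.

Let $\vy_*$ be the unit vector with entries $(\ell_jP_j/M_*)^{1/2}>0$, and let
$\vw=\omega\,p_*(A_*)^{-1}\vy_*$. For $p\in\Pi_{m-1}$,
\[
\vy_*^Hp(A_*)A_*\vw=\frac{\omega}{M_*}\sum_j\ell_j\lambda_jp(\lambda_j)=0 .
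\]
So $A_*\vw$ spans the orthogonal complement of the $m$-dimensional space
$\spK_m(A_*,\vy_*)$ in $\mathbb C^{m+1}$. Using $\gamma_*=2\omega M_*$, we find
\[
\vw^H\vy_*=\frac\omega{M_*}\sum_j\ell_j=\frac\omega{M_*},\qquad
\vw^HA_*\vw=\frac{\omega^2}{M_*}\sum_j\frac{\ell_j\lambda_j}{P_j}=\frac\omega{M_*}.
\]
Thus $A_*^{-1}\vy_*-\vw$ is orthogonal to $A_*\vw$. It therefore lies in the
Krylov subspace, and its residual $A_*\vw$ is orthogonal to that subspace. So
it equals $\vx_m$, and $\ve=\vw$. Since $p_*(A_*)^2=\gamma_*A_*-I$,
\[
\|\ve\|^2=\gamma_*\ve^HA_*\ve-\|p_*(A_*)\ve\|^2=2\omega^2-\omega^2=\omega^2 .
\]
The statement on the Ritz values is Cauchy's interlacing theorem.

(iii) We apply~\eqref{eq:key} with $s=0$ and $p=p_1$, for which
$p_1(0)=\sinh N$. With $g=\ve^HA\ve$,
\[
g^2\sinh^2N\le g\;\vy^HA^{-1}p_1(A)^2\vy\le g\;\vy^H(I-A^{-1})\vy\le g\,\delta .
\]
As $\|\ve\|^2\le g$, the first bound follows.

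The number $\hat\vx^H\ve$ is real, because $\vx_m$ is a real polynomial in $A$
applied to $\vy$. It therefore equals $(\|\vx\|^2-\|\vx_m\|^2)/2$. Let
$p\in\Pi_m$ be real with $p(0)\ne0$ and $k_p:=-2p'(0)/p(0)\ge0$, and set
\[
R(\lambda)=\frac{(1+k_p\lambda)\,p(\lambda)^2}{p(0)^2\lambda^2}.
\]
Then $R\ge0$ on $[1,\kappa]$ and $R(\lambda)-\lambda^{-2}\in\Pi_{2m-1}$.
By~\eqref{eq:gauss},
\[
\|\vx\|^2-\|\vx_m\|^2=\vy^HR(A)\vy-\vy^HVR(G)V^H\vy .
\]
The choice $p=\chi$ makes $R(G)=0$ and proves nonnegativity. Now take $p=p_1$.
For $\lambda<1$ we have
$p_1(\lambda)=\sqrt{1-\lambda}\,\sinh((2m-1)\psi_\lambda)$, where
$\sinh^2\psi_\lambda=(1-\lambda)/(\kappa-1)$. The derivative of $\psi_\lambda$
at $0$ is $-1/(2\sqrt\kappa)$, so $k_p=k\ge1$. By~\eqref{eq:pprop},
$R(\lambda)\le k(1-\lambda^{-2})/\sinh^2N$ on $[1,\kappa]$. Dropping the term
with $R(G)$ gives the upper bound.
\end{proof}

Each of the two terms in~\eqref{eq:D} can have norm $\omega$. The next lemma
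shows that their sum is nevertheless no larger than $\omega$ once
$m\ge2\sqrt\kappa+\frac12$.

\begin{lemma}\label{lem:two}
Let $A$ be Hermitian with spectrum in $[1,\kappa]$, and let
$\|\vy\|=\|\vz\|=1$. Then $\|D(0)\|\le2\omega$. If
$m\ge2\sqrt\kappa+\frac12$, then $\|D(0)\|\le\omega$.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:D}, Lemma~\ref{lem:cg}(i) and
$\|\hat\vx\|,\|\hat\vu\|\le1$. Now let $m\ge2\sqrt\kappa+\frac12$, that is,
$\nu\ge4$, and put
\[
C_1=\frac1{\omega^2\sinh^2N},\qquad C_2=\frac{k}{2\omega\sinh^2N}.
\]
We begin by estimating these constants. We have
$\psi\coth\psi\ge1+\frac12\log\cosh\psi$, since both sides agree in the limit
$\psi\to0$ and
\[
(\psi\coth\psi)'=\coth\psi-\frac{\psi}{\sinh^2\psi}
\ge\frac{\cosh\psi-1}{\sinh\psi}\ge\frac{\tanh\psi}2 .
\]
Hence $N=\nu\psi\coth\psi\ge\nu+2\log\cosh\psi$, and so
$\sinh N\ge\cosh^2\psi\,\sinh\nu$. By~\eqref{eq:omegabounds},
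$C_1\le\frac{27}4(1-e^{-8})^{-2}\cosh^2\psi\le7\cosh^2\psi$. Also
$k\le1+\nu\coth\nu\le2+\nu$. Together these give
\begin{equation}\label{eq:C}
C_2\sqrt{2+C_1}=\frac{k\sqrt{C_1(2+C_1)}}{2\sinh N}
\le\frac{k(1+C_1)}{2\sinh N}\le\frac{4(2+\nu)}{\sinh\nu}\le\frac{24}{\sinh4}<1 .
\end{equation}

By~\eqref{eq:D}, $D(0)=\omega\,[\hat\vx,\ \ve/\omega]\,[\vd/\omega,\ \hat\vu]^H$.
Denote the Gram matrices of the two factors by
\[
S_1=\begin{bmatrix}X_1&\alpha_1\\ \alpha_1&Y_1\end{bmatrix},\qquad
S_2=\begin{bmatrix}Y_2&\alpha_2\\ \alpha_2&X_2\end{bmatrix},
\]
and let $\delta_1=1-\|\vx\|^2$, $\delta_2=1-\|\vu\|^2$. Lemma~\ref{lem:cg}
gives $\|\hat\vx\|\le\|\vx\|$, $\|\hat\vu\|\le\|\vu\|$ and
\[
X_j\le1-\delta_j,\qquad Y_j\le\min\{1,C_1\delta_j\},\qquad
0\le\alpha_j\le C_2\delta_j .
\]
Therefore
\begin{align*}
\det(I-S_1S_2)&=(1-X_1Y_2)(1-X_2Y_1)-2\alpha_1\alpha_2
-\alpha_1^2X_2Y_2-\alpha_2^2X_1Y_1+\alpha_1^2\alpha_2^2\\
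&\ge\delta_1\delta_2\Big(1-2C_2^2
-C_1C_2^2\big[\delta_1(1-\delta_2)+\delta_2(1-\delta_1)\big]\Big)\ge0,
\end{align*}
by~\eqref{eq:C} and because the square bracket is at most $1$. The matrix
$S_1S_2$ has eigenvalues $\sigma_1\ge\sigma_2\ge0$, and
$\|D(0)\|^2=\omega^2\sigma_1$. We have just shown that
$(1-\sigma_1)(1-\sigma_2)\ge0$, while
$\sigma_1\sigma_2=\det S_1\det S_2\le1$. This forces $\sigma_1\le1$.
\end{proof}

\subsection{Stieltjes functions and the logarithm}

For $0<a<b$ and $t\ge0$, let $\kappa_t=(b+t)/(a+t)$ and $q_t=q(\kappa_t)$. If
$\zeta_1,\dots,\zeta_m$ are the Chebyshev zeros of the interval $[a,b]$, then
\begin{equation}\label{eq:cheb}
\prod_{j=1}^m(\zeta_j+t)=\Big(\frac{b-a}4\Big)^m(q_t^{-m}+q_t^m),\qquad
\frac{\mathrm d}{\mathrm dt}\log q_t=-\frac1{\sqrt{(a+t)(b+t)}} .
\end{equation}
We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $0<a<b$ and $\kappa=b/a$. Let $f$ be of the form~\eqref{eq:class}, and let
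$t_0$ be the smallest point of the support of $\mu$.
\begin{enumerate}
\item[(a)] If $m\ge2\sqrt\kappa+\frac12$, then
\begin{equation}\label{eq:upper}
\varepsilon_m(f;[a,b])\le\int_0^\infty\frac{\omega_m(\kappa_t)}{(a+t)^2}\dd\mu(t)
\le\omega_m(\kappa)\,|f'(a)| .
\end{equation}
For $f(\lambda)=1/\lambda$ both inequalities are equalities, and the supremum
defining $\varepsilon_m$ is attained. For all $m\ge1$, the two upper bounds
hold after multiplication by $2$.
\item[(b)] For all $m\ge1$,
\begin{equation}\label{eq:lower}
\varepsilon_m(f;[a,b])\ge\frac{\omega_m(\kappa_{t_0})}{q_{t_0}^m}
\int_0^\infty\frac{a+t_0}{a+t}\,\frac{q_t^m}{(a+t)^2}\dd\mu(t).
\end{equation}
\item[(c)] For every such $f$, the first inequality in~\eqref{eq:upper} is
asymptotically an equality, and
\begin{equation}\label{eq:asym}
\varepsilon_m(f;[a,b])=(1+o(1))\,c(\kappa_{t_0})
\int_0^\infty\frac{q_t^m}{(a+t)^2}\dd\mu(t)\qquad(m\to\infty).
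\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $(A+tI)/(a+t)$ has its spectrum in $[1,\kappa_t]$ and the same
Krylov subspaces as $A$, and $\kappa_t\le\kappa$. Lemma~\ref{lem:two} thus
gives $\|D(t)\|\le\omega_m(\kappa_t)/(a+t)^2$ if $m\ge2\sqrt\kappa+\frac12$,
and twice this bound for all $m$. By Lemma~\ref{lem:cg}(i) and~(ii),
$\omega_m(\kappa)$ is a maximum over spectra in $[1,\kappa]$, so it is
nondecreasing in $\kappa$. The upper bounds now follow from~\eqref{eq:err}.

For the lower bound, take $A_*$ and $\vy_*$ from Lemma~\ref{lem:cg}(ii) for the
parameter $\kappa_{t_0}$. Let $A=(a+t_0)A_*-t_0I$ and $\vy=\vy_*$, and let
$\vz$ be the first canonical unit vector. The extreme eigenvalues of $A$ are
$a$ and $b$, and $A\vz=a\vz$. Hence $\vu_m(t)=\vu(t)=\vz/(a+t)$, and
\begin{equation}\label{eq:onesided}
\|L_f(A,\vy\vz^H)-L_m\|=\Big\|\int_0^\infty\frac{\ve(t)}{a+t}\dd\mu(t)\Big\|,
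\qquad\|\ve(t_0)\|=\frac{\omega_m(\kappa_{t_0})}{a+t_0}.
\end{equation}
By~\eqref{eq:res},
\[
\ve(t)=\prod_{j=1}^m\frac{\theta_j+t_0}{\theta_j+t}\;(A+tI)^{-1}(A+t_0I)\,\ve(t_0).
\]
For $t\ge t_0$, the function $\lambda\mapsto(\lambda+t_0)/(\lambda+t)$ is
nondecreasing and at most $1$ on $[a,b]$. Carrying~\eqref{eq:interlace} over to
$[a,b]$ gives $\theta_j\ge\zeta_{j-1}$, with $\zeta_0=a$. From~\eqref{eq:cheb}
and $q_t\le q_{t_0}$ we get
\[
\prod_{j=1}^m\frac{\theta_j+t_0}{\theta_j+t}
\ge\frac{a+t_0}{a+t}\prod_{j=1}^m\frac{\zeta_j+t_0}{\zeta_j+t}
\ge\frac{a+t_0}{a+t}\,\frac{q_t^m}{q_{t_0}^m},
\]
and hence
\[
\ve(t_0)^H\ve(t)\ge\Big(\frac{a+t_0}{a+t}\Big)^2\frac{q_t^m}{q_{t_0}^m}\,\|\ve(t_0)\|^2 .
\]
Testing the integral in~\eqref{eq:onesided} against $\ve(t_0)/\|\ve(t_0)\|$
proves~\eqref{eq:lower}. For $f(\lambda)=1/\lambda$, the measure $\mu$ is the
unit mass at $0$, and this example has the error $\omega_m(\kappa)/a^2$. This
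completes (a) and (b).

Since $q_t$ is strictly decreasing, the probability measures proportional to
$q_t^m(a+t)^{-2}\dd\mu(t)$ converge weakly to the unit mass at $t_0$.
By~\eqref{eq:omegabounds}, $\omega_m(\kappa_t)/q_t^m$ converges to the bounded
continuous function $c(\kappa_t)$, uniformly in $t\ge0$. Therefore the integral
in~\eqref{eq:upper} and the right-hand side of~\eqref{eq:lower} are both
asymptotic to the right-hand side of~\eqref{eq:asym}.
\end{proof}

\begin{remark}
By~\eqref{eq:omegabounds}, Theorem~\ref{thm:main} is stronger
than~\eqref{eq:old} for every $m$. Some restriction on $m$ is necessary
in~\eqref{eq:upper}. To see this, take $m=1$, $f(\lambda)=1/\lambda$,
$A=\diag(1,10^6)$ and $\vy=\vz=(\sqrt{1-10^{-4}},10^{-2})^T$. Then
$\theta_1>100$, so the $(1,1)$ entry of $D(0)$ exceeds $0.9998$, whereas
$\omega_1(10^6)\le0.999$.\hfill$\diamond$
\end{remark}

\begin{example}
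For $f(\lambda)=\lambda^{-\sigma}$ with $0<\sigma<1$ we have
$\dd\mu=\pi^{-1}\sin(\pi\sigma)\,t^{-\sigma}\dd t$. Laplace's method applied
to~\eqref{eq:asym}, with the derivative from~\eqref{eq:cheb}, gives
\[
\varepsilon_m(\lambda^{-\sigma};[a,b])\sim
\frac{c(\kappa)}{\Gamma(\sigma)\,a^{1+\sigma}}\Big(\frac{\sqrt\kappa}m\Big)^{1-\sigma}q^m,
\qquad
\varepsilon_m(\log;[a,b])\sim\frac{c(\kappa)\sqrt\kappa}{a\,m}\,q^m .
\]
Upper bounds of the same order, with a larger constant, can be extracted from
the proofs in~\cite{KKRS} by not estimating $q_t\le q$. The constant
$c(\kappa)$ and the matching lower bound are new. For the logarithm,
substituting $q_t^m$ as the variable of integration in~\eqref{eq:upper} also
gives $\varepsilon_m\le(1+\sqrt\kappa)\,q^m/(am)$ for
$m\ge2\sqrt\kappa+\frac12$, in place of the bound $4q^m/a$
in~\cite[Sec.~4]{KKRS}.\hfill$\diamond$
\end{example}

\subsection{Comparison with the best approximation from the subspaces}

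A worst-case bound cannot reflect a favorable distribution of the eigenvalues.
We therefore add a bound for individual instances. It carries the result of
Chen and Persson~\cite{CP} for $f(A)\vy$ over to the derivative. The use of a
Kantorovich-type estimate is theirs, and the sign argument is the one behind
the monotonicity results of Frommer~\cite{Frommer}.

\begin{theorem}\label{thm:instance}
Let $A$ be Hermitian positive definite with condition number $\kappa$, let $f$
be of the form~\eqref{eq:class}, and let $L=L_f(A,\vy\vz^H)$. Then
\[
\|L-L_m\|\le\sqrt{\kappa+1}\;\min_X\|L-VXW^H\|\qquad\text{for all }m\ge1.
\]
\end{theorem}

\begin{proof}
Let $\epsilon$ be the minimum and $P=VV^H$. Then $\|(I-P)L\|\le\epsilon$ and
$\|L(I-WW^H)\|\le\epsilon$. Run the Lanczos process to termination for $\vy$
and for $\vz$. Choose the signs of the basis vectors so that the two
tridiagonal matrices have negative off-diagonal entries, and express everything
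in these two bases. For $t\ge0$, the resolvents of the tridiagonal matrices and
of their leading blocks are entrywise nonnegative. Moreover,
$\ve(t)=\varrho(t)(A+tI)^{-1}\vv$, where $\varrho(t)\ge0$ and $\vv$ is the
$(m+1)$st basis vector, or else $\ve\equiv0$. The same holds for $\vd$. Hence
$L_m-L=D_1+D_2$ with entrywise nonnegative matrices
\[
D_1=\int_0^\infty\ve(t)\vu(t)^T\dd\mu(t),\qquad
D_2=\int_0^\infty\vx_m(t)\vd(t)^T\dd\mu(t)\le\int_0^\infty\vx(t)\vd(t)^T\dd\mu(t).
\]

Let $\vc$ be a nonnegative unit vector with $D_1\vc\ne0$. Then
$D_1\vc=B\vv$, where $B$ is a positive mixture of the matrices $(A+tI)^{-1}$
and so has condition number at most $\kappa$. Kantorovich's inequality states
that $\|B\vv\|\le C\,\vv^TB\vv$ with $C=(\kappa+1)/(2\sqrt\kappa)$. Since
$P\vv=0$, we have $\vv^TB\vv=-\vv^TL\vc\le\epsilon$ and
$\|PB\vv\|^2\le\|B\vv\|^2-(\vv^TB\vv)^2$. The norm of a nonnegative matrix is
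attained at a nonnegative vector, so
\[
\|D_1\|\le C\epsilon,\qquad\|PD_1\|\le\sqrt{C^2-1}\,\epsilon .
\]
Exchanging the roles of $\vy$ and $\vz$ bounds the norm of the matrix that
majorizes $D_2$, so $\|D_2\|\le C\epsilon$. Thus
$\|P(L-L_m)\|\le(C+\sqrt{C^2-1})\epsilon=\sqrt\kappa\,\epsilon$. Together with
$\|(I-P)(L-L_m)\|\le\epsilon$ this proves the claim.
\end{proof}

\begin{remark}
If $f(\lambda)=1/\lambda$ and $\vz$ is an eigenvector, the ratio of the two
errors is the same as for $A^{-1}\vy$. By~\cite[Remark~3]{CP}, that ratio can
be arbitrarily close to $(\kappa+1)/(2\sqrt\kappa)$. The constant in
Theorem~\ref{thm:instance} is therefore optimal up to a factor of
$2$.\hfill$\diamond$
\end{remark}

\section{The special case of the matrix exponential}\label{sec:exp}

The exponential is not of the form~\eqref{eq:class}, but the same extremal
polynomials determine its worst-case error. Let the spectrum of $A$ lie in
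$[-4\rho,0]$. For $\sqrt{4\rho}\le m\le2\rho$, the bound
of~\cite[Theorem~1]{KKRS}, which builds on Hochbruck and Lubich~\cite{HL}, is
$160\,\rho^2m^{-2}e^{-m^2/(5\rho)}$. We set
\begin{equation}\label{eq:tau}
\tau=\sqrt{m^2+4\rho^2}-2\rho,\qquad\kappa=1+4\rho/\tau,\qquad q=q(\kappa),
\end{equation}
so that $m=\tau\sqrt\kappa$. Note that $\tau\to\infty$ if and only if
$m\to\infty$ and $m^2/\rho\to\infty$.

\begin{theorem}\label{thm:exp}
As $\tau\to\infty$, uniformly in $\rho>0$,
\[
\varepsilon_m(\exp;[-4\rho,0])=(1+o(1))\,
\frac{c(\kappa)}{\sqrt{\pi(1+1/\kappa)}}\;\frac{e^\tau q^m}{\tau^{3/2}} .
\]
\end{theorem}

\begin{proof}
The matrix $\hat A=I-A/\tau$ has its spectrum in $[1,\kappa]$. In this proof,
$\vx,\ve,D,\theta_j$ and so on refer to $\hat A$. Moving the contour
in~\eqref{eq:calL} to the line $\zeta=\tau(1+\ii s)$ gives
\begin{equation}\label{eq:bromwich}
L_{\exp}(A,\vy\vz^H)-L_m=\frac{e^\tau}{2\pi\tau}\int_{-\infty}^\infty
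e^{\ii\tau s}D(\ii s)\dd s .
\end{equation}
Let $v=\frac\tau2(1+1/\kappa)$. Since $N\ge\nu\ge2\tau-1$,
\eqref{eq:omegabounds} gives $\omega\sim c(\kappa)q^m$. It thus suffices to
show that the largest possible norm of the integral in~\eqref{eq:bromwich} is
$(1+o(1))\,\omega\sqrt{2\pi/v}$. We argue along an arbitrary sequence of
problems with $\tau\to\infty$. All implied constants are absolute.

Differentiating the logarithm of~\eqref{eq:cheb} for the interval $[1,\kappa]$
at $t=0$ yields
\[
\sum_{j=1}^m\zeta_j^{-1}=\tau\tanh(2m\psi),\qquad
\sum_{j=1}^m\zeta_j^{-2}=v\tanh(2m\psi)-\frac{\tau^2}{\cosh^2(2m\psi)},
\]
where $2m\psi\ge2\tau$. By~\eqref{eq:interlace}, any points
$\xi_j\in[\lambda_{j-1},\lambda_j]$ therefore satisfy
\begin{equation}\label{eq:sums}
\sum_{j=1}^m\xi_j^{-1}=\tau+O(1),\qquad\sum_{j=1}^m\xi_j^{-2}=v+O(1).
\end{equation}
Substitute $s=w/\sqrt v$. Bernoulli's inequality
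$(1+s^2)^{\xi_j^{-2}}\le1+s^2\xi_j^{-2}$ shows that, for large $\tau$,
\begin{equation}\label{eq:majorant}
\prod_{j=1}^m(1+s^2\xi_j^{-2})^{-1/2}\le(1+w^2/v)^{-v/2+O(1)}\le(1+w^2/4)^{-1}.
\end{equation}
The middle expression tends to $e^{-w^2/2}$ for each fixed $w$. If the $\xi_j$
are the zeros of $p_*$, the product equals $h(s)$.

\emph{Upper bound.} Let $\Phi(s)=\prod_j\theta_j/(\theta_j+\ii s)$, so that
$|\Phi(s)|\le1$. By~\eqref{eq:res},
\begin{equation}\label{eq:Phi}
\Phi(s)\,\ve(0)=(I+\ii s\hat A^{-1})\,\ve(\ii s).
\end{equation}
Hence $\|\ve(\ii s)-\Phi(s)\ve(0)\|\le|s|\omega$. We also have
$\|\hat\vx(\ii s)\|\le1$ and $\|\hat\vx(\ii s)-\hat\vx(0)\|\le|s|$. With
Lemma~\ref{lem:cg} and the constant $C_2$ from the proof of
Lemma~\ref{lem:two}, this gives
\[
|\hat\vx(\ii s)^H\ve(\ii s)|\le\omega\,(2|s|+C_2).
\]
The same bound holds for $\hat\vu$ and $\vd$. Write $h=h(s)$ and
\[
D(\ii s)=\omega\,\Big[\sqrt h\,\hat\vx(\ii s),\ \frac{\ve(\ii s)}{\omega\sqrt h}\Big]
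\Big[\frac{\vd(-\ii s)}{\omega\sqrt h},\ \sqrt h\,\hat\vu(-\ii s)\Big]^H .
\]
The Gram matrices of the two factors have diagonal entries at most $h$ and
off-diagonal entries of modulus at most $2|s|+C_2$. Therefore
\[
\|D(\ii s)\|\le\omega\min\{2h(s),\;h(s)+2|s|+C_2\}.
\]
By~\eqref{eq:C}, $C_2\to0$. Dominated convergence in the variable $w$, based
on~\eqref{eq:majorant}, gives
$\int\|D(\ii s)\|\dd s\le(1+o(1))\,\omega\sqrt{2\pi/v}$.

\emph{Lower bound.} Take $\hat A=A_*$ and $\vy=\vy_*$, and let $\vz$ be the
first canonical unit vector. Then $D(\ii s)=\ve(\ii s)\vz^H/(1+\ii s)$ and
$\|\ve(0)\|=\omega$. By~\eqref{eq:Phi},
\[
\omega^{-2}\,\ve(0)^HD(\ii s)\vz=\Phi(s)\,\eta(s),\qquad
|\eta(s)|\le1,\quad|\eta(s)-1|\le2|s| .
\]
By Lemma~\ref{lem:cg}(ii), \eqref{eq:sums} and~\eqref{eq:majorant} apply to
$\xi_j=\theta_j$. So $|\Phi(s)|\le(1+w^2/4)^{-1}$, and for each fixed $w$,
\[
e^{\ii\tau s}\Phi(s)=\exp\Big(O(|s|)-\frac{(v+O(1))s^2}2+O(v|s|^3)\Big)
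\longrightarrow e^{-w^2/2}.
\]
Dominated convergence shows that the integral in~\eqref{eq:bromwich} has norm
at least $(1+o(1))\,\omega\sqrt{2\pi/v}$.
\end{proof}

\begin{example}
In the range $\rho^{1/2}\ll m\ll\rho^{3/4}$ we have $\tau\sim m^2/(4\rho)$,
$\kappa\to\infty$ and $e^\tau q^m\sim e^{-m^2/(4\rho)}$.
Theorem~\ref{thm:exp} then reads
\[
\varepsilon_m(\exp;[-4\rho,0])\sim
\frac{32}{3\sqrt{3\pi}}\;\frac{\rho^{3/2}}{m^3}\;e^{-m^2/(4\rho)} .
\]
A bound valid for all $m$ is given in Example~\ref{ex:expall}.\hfill$\diamond$
\end{example}

\section{Non-Hermitian matrices and rational Krylov subspaces}\label{sec:general}

We now drop the assumptions on $A$, on $f$ and on the rank of $E$. Let $\Omega$
be a compact convex set that contains the numerical range of $A$, and let $f$
be analytic near $\Omega$. Let $Q\in\Pi_{m-1}$ have no zeros in $\Omega$, and
put $\mathcal R=\Pi_{m-1}/Q$. Let $E=Y\Sigma Z^H$ be a thin singular value
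decomposition. We form $L_m$ by~\eqref{eq:Lm}, where $V$ and $W$ are
orthonormal bases for the span of the columns of all $r(A)Y$ and of all
$r(A)^HZ$, respectively, with $r\in\mathcal R$. The polynomial method is the
case $Q=1$. We use the well-known exactness property (see, e.g.,~\cite{BR})
\begin{equation}\label{eq:exact}
r(A)Y=Vr(G)V^HY,\qquad Z^Hr(A)=Z^HWr(H)W^H\qquad(r\in\mathcal R).
\end{equation}
It follows from polynomial exactness for the starting blocks $Q(A)^{-1}Y$ and
$Q(A)^{-H}Z$.

We also need the fact that the numerical range is a complete spectral set.
There is an absolute constant $K$ such that, for every matrix $B$ with
numerical range in $\Omega$ and every matrix-valued $F$ analytic near $\Omega$,
\begin{equation}\label{eq:crouzeix}
\Big\|\frac1{2\pi\ii}\int_\Gamma F(s)\otimes(sI-B)^{-1}\dd s\Big\|
\le K\max_{s\in\Omega}\|F(s)\| .
\end{equation}
One can take $K=1+\sqrt2$; see~\cite{CrPa} and~\cite[Theorem~2.3]{CK}. The
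recent preprint~\cite{OpenAI} gives $K=2$. If $\Omega$ is a real interval, then
$B$ is Hermitian and $K=1$.

With the divided difference $f[\lambda,s]=(f(\lambda)-f(s))/(\lambda-s)$, define
\[
\mathcal E_m:=\max_{s\in\Omega}\;\min_{r\in\mathcal R}\;\max_{\lambda\in\Omega}
\big|f[\lambda,s]-r(\lambda)\big| .
\]
The approximant $r$ may depend on $s$ in an arbitrary way. This distinguishes
the next result from~\cite[Corollary~6.1]{CK}, where
\eqref{eq:crouzeix} is applied twice to a bivariate approximation error. The
lower bound adapts a standard construction; cf.~\cite{Greenbaum}
and~\cite[Appendix~C]{Amsel}.

\begin{theorem}\label{thm:general}
Under the above assumptions,
\[
\|L_f(A,E)-L_m\|_F\le4K^2\,\mathcal E_m\,\|E\|_F .
\]
Conversely, for all $\Omega$, $f$, $m$ and $Q$ as above there are a diagonal
matrix $A$ with entries in $\Omega$ and unit vectors $\vy,\vz$ such that, for
$E=\vy\vz^H$, we have $\|L_f(A,E)-VX\|\ge\mathcal E_m$ for every matrix $X$. In
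particular, $\|L_f(A,E)-L_m\|\ge\mathcal E_m$.
\end{theorem}

\begin{proof}
Cauchy's formula for the divided difference turns~\eqref{eq:calL} into
\begin{equation}\label{eq:partial}
\mathcal L(B_1,B_2;C)=\frac1{2\pi\ii}\int_\Gamma f[B_1,s]\,C\,(sI-B_2)^{-1}\dd s
=\frac1{2\pi\ii}\int_\Gamma(sI-B_1)^{-1}C\,f[B_2,s]\dd s .
\end{equation}
Consider the analytic functions
\[
F_1(s)=f[A,s]Y-Vf[G,s]V^HY,\qquad F_2(s)=Z^Hf[A,s]-Z^HWf[H,s]W^H .
\]
Fix $s\in\Omega$. By~\eqref{eq:exact}, $F_1(s)$ and $F_2(s)$ do not change when
an element of $\mathcal R$ is subtracted from $f[\,\cdot\,,s]$. The numerical
ranges of $G$ and $H$ lie in $\Omega$. So the scalar case
of~\eqref{eq:crouzeix} gives $\|F_1(s)\|,\|F_2(s)\|\le2K\mathcal E_m$.

We insert the intermediate matrix $\tilde L=V\mathcal L(G,A;V^HE)$.
By~\eqref{eq:partial},
\begin{align*}
L_f(A,E)-\tilde L&=\frac1{2\pi\ii}\int_\Gamma F_1(s)\,\Sigma Z^H(sI-A)^{-1}\dd s,\\
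\tilde L-L_m&=\frac V{2\pi\ii}\int_\Gamma(sI-G)^{-1}V^HY\Sigma\,F_2(s)\dd s .
\end{align*}
After row-wise vectorization, the first integral is the operator
in~\eqref{eq:crouzeix} for $F=F_1$ and $B=A^T$, applied to $\Sigma Z^H$. The
matrices $A^T$ and $A$ have the same numerical range. After column-wise
vectorization, the second integral is that operator for $F=F_2^T$ and $B=G$,
applied to $V^HY\Sigma$. Each difference thus has Frobenius norm at most
$K\cdot2K\mathcal E_m\|E\|_F$, which proves the upper bound.

For the converse, let $s$ attain the maximum in the definition of
$\mathcal E_m$. Let $g=f[\,\cdot\,,s]-r_*$ be the error of a best approximation
$r_*\in\mathcal R$. By the characterization of best uniform approximations due
to Rivlin and Shapiro~\cite{RS}, there are points $\xi_1,\dots,\xi_l\in\Omega$
and weights $w_j>0$ with sum $1$ such that $|g(\xi_j)|=\mathcal E_m$ and
$\sum_jw_j\overline{g(\xi_j)}\,r(\xi_j)=0$ for all $r\in\mathcal R$. Take
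\[
A=\diag(\xi_1,\dots,\xi_l,s),\qquad\vy=(\sqrt{w_1},\dots,\sqrt{w_l},0)^T,
\qquad\vz=(0,\dots,0,1)^T .
\]
Then $L_f(A,\vy\vz^H)\vz=f[A,s]\vy=r_*(A)\vy+g(A)\vy$. The first summand lies
in the range of $V$. The second is orthogonal to it and has norm
$\mathcal E_m$.
\end{proof}

\begin{remark}
For $Q=1$, the bounds of~\cite{Kressner,CK} are multiples of
$\mathcal E_m':=\min_{p\in\Pi_{m-1}}\max_\Omega|f'-p|$. Since
$f[\lambda,s]=\int_0^1f'(s+\vartheta(\lambda-s))\dd\vartheta$, we always have
$\mathcal E_m\le\mathcal E_m'$. The ratio can be unbounded. For
$f(\lambda)=1/\lambda$ on $[a,b]$, Theorems~\ref{thm:main}
and~\ref{thm:general} give $\mathcal E_m\le4q^m/a^2$. On the other hand, the
$m$th Chebyshev coefficient of $(\lambda+t)^{-1}$ has modulus
$2q_t^m/\sqrt{(a+t)(b+t)}$. Differentiating at $t=0$ shows that the coefficient
of $f'$ has modulus at least $2mq^m/(ab)$, so that
$\mathcal E_m'\ge mq^m/(ab)$.\hfill$\diamond$
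\end{remark}

\begin{example}\label{ex:expall}
Let $f=\exp$, $\Omega=[-4\rho,0]$ and $Q=1$, with $\tau$ and $q$ as
in~\eqref{eq:tau}. We have
$f[\lambda,s]=\int_0^1e^{(1-\vartheta)s}e^{\vartheta\lambda}\dd\vartheta$. The
Chebyshev coefficients of $e^{\vartheta\lambda}$ on $\Omega$ are
$2e^{-2\rho\vartheta}I_j(2\rho\vartheta)\ge0$ for $j\ge1$, where $I_j$ is the
modified Bessel function. By the generating function of the $I_j$, their sum
over $j\ge m$ is at most
$2q^me^{\rho\vartheta(q+1/q-2)}=2q^me^{\vartheta\tau}$. Hence, for all $m\ge1$,
\[
\varepsilon_m(\exp;[-4\rho,0])\le4\mathcal E_m\le8\,\frac{e^\tau-1}\tau\,q^m .
\]
For $m\le2\rho$ we have $\tau\ge m^2/(5\rho)$ and
$\log(e^\tau q^m)=-\int_0^m\operatorname{arsinh}\frac{s}{2\rho}\dd s\le-m^2/(5\rho)$.
The bound is then at most $40\,\rho\,m^{-2}e^{-m^2/(5\rho)}$, which is smaller
than the one in~\cite{KKRS} by the factor $4\rho$.\hfill$\diamond$
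\end{example}

\section{Conclusions}\label{sec:conclusions}

For Hermitian matrices, we have found the optimal constant in the convergence
bound for Stieltjes functions, together with matrices and vectors that attain
it. We have also found the exact asymptotics of the worst-case error for each
Stieltjes function, for the logarithm and for the exponential. For general
matrices, functions and poles, the worst-case error for $\|E\|_F=1$ lies
between $\mathcal E_m$ and $4K^2\mathcal E_m$.

Some constants remain undetermined. For $m<2\sqrt\kappa+\frac12$, we have only
shown that the optimal replacement for $4q^m$ in~\eqref{eq:old} lies between
$\omega_m(\kappa)$ and $2\omega_m(\kappa)$. We also do not know the best
constants in Theorems~\ref{thm:instance} and~\ref{thm:general}.

\begin{thebibliography}{99}
\bibitem{Amsel} N.~Amsel, T.~Chen, A.~Greenbaum, C.~Musco and C.~Musco.
Nearly optimal approximation of matrix functions by the Lanczos method.
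NeurIPS 2024; arXiv:2303.03358.
\bibitem{BR} B.~Beckermann and L.~Reichel. Error estimates and evaluation of
matrix functions via the Faber transform. \emph{SIAM J. Numer. Anal.} 47
(2009), 3849--3883.
\bibitem{CP} T.~Chen and D.~Persson. Optimal near-optimality bounds for the
Lanczos method for matrix functions. arXiv:2608.07160, 2026.
\bibitem{CK} M.~Crouzeix and D.~Kressner. A bivariate extension of the
Crouzeix--Palencia result with an application to Fr\'echet derivatives of
matrix functions. \emph{Linear Multilinear Algebra} 73 (2025), 2493--2500;
arXiv:2007.09784.
\bibitem{CrPa} M.~Crouzeix and C.~Palencia. The numerical range is a
$(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.} 38 (2017),
649--655.
\bibitem{Frommer} A.~Frommer. Monotone convergence of the Lanczos
approximations to matrix functions of Hermitian matrices. \emph{Electron.
Trans. Numer. Anal.} 35 (2009), 118--128.
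\bibitem{FGS} A.~Frommer, S.~G\"uttel and M.~Schweitzer. Convergence of
restarted Krylov subspace methods for Stieltjes functions of matrices.
\emph{SIAM J. Matrix Anal. Appl.} 35 (2014), 1602--1624.
\bibitem{GM} G.~H. Golub and G.~Meurant. \emph{Matrices, Moments and Quadrature
with Applications}. Princeton University Press, 2010.
\bibitem{Greenbaum} A.~Greenbaum. Comparison of splittings used with the
conjugate gradient algorithm. \emph{Numer. Math.} 33 (1979), 181--193.
\bibitem{Higham} N.~J. Higham. \emph{Functions of Matrices: Theory and
Computation}. SIAM, 2008.
\bibitem{HL} M.~Hochbruck and C.~Lubich. On Krylov subspace approximations to
the matrix exponential operator. \emph{SIAM J. Numer. Anal.} 34 (1997),
1911--1925.
\bibitem{KKRS} P.~Kandolf, A.~Koskela, S.~D. Relton and M.~Schweitzer.
Computing low-rank approximations of the Fr\'echet derivative of a matrix
function using Krylov subspace methods. \emph{Numer. Linear Algebra Appl.} 28
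(2021), e2401. Numbering as in arXiv:2008.12926.
\bibitem{Kressner} D.~Kressner. A Krylov subspace method for the approximation
of bivariate matrix functions. In \emph{Structured Matrices in Numerical Linear
Algebra}, Springer, 2019, 197--214.
\bibitem{KO} D.~Kressner and P.~Oehme. A novel Krylov subspace method for
approximating Fr\'echet derivatives of large-scale matrix functions.
arXiv:2601.21799, 2026.
\bibitem{OpenAI} OpenAI. A direct proof of the complete Crouzeix inequality.
Preprint, github.com/openai/math, 2026.
\bibitem{RS} T.~J. Rivlin and H.~S. Shapiro. A unified approach to certain
problems of approximation and minimization. \emph{J. Soc. Indust. Appl. Math.}
9 (1961), 670--699.
\bibitem{Schweitzer} M.~Schweitzer. Near instance optimality of the Lanczos
method for Stieltjes and related matrix functions. \emph{SIAM J. Matrix Anal.
Appl.} 46 (2025); arXiv:2503.04427.
\bibitem{Szego} G.~Szeg\H o. \emph{Orthogonal Polynomials}, 4th ed. American
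Mathematical Society, 1975.
\end{thebibliography}

\end{document}
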